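\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{propinformal}{Proposition 1 (informal)}
\newtheorem*{propformal}{Proposition 1}
\numberwithin{equation}{section}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FEAT}{\mathrm{FEATURE}}
\newcommand{\LAZY}{\mathrm{LAZY}}

\title{Interpolating with sparse ReLU features costs\\ half a derivative in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Petrini, Cagnetta, Vanden-Eijnden and Wyart predicted that a one-hidden-layer ReLU network learns a Gaussian target of smoothness $\nu\le(d+2)/2$ on $\Sph$ equally fast in the lazy and feature regimes, with squared error $n^{-2\nu/(d-1)}$ from $n$ noiseless random samples. We determine how much of this prediction can be turned into a guarantee for all targets of that smoothness. Let $d\ge4$ and $0<\nu\le(d+2)/2$, and take the worst case over the unit ball of even $C^\nu$ functions after the inputs are drawn. Lazy training keeps the exponent $2\nu/(d-1)$. Feature learning, modelled as interpolation with minimal $L^1$ norm of the weights, has exponent exactly $(2\nu-1)/(d-1)$. We find its exponent in every $L^p$ with $2\le p\le\infty$; the threshold for uniform convergence is $\nu=d/2$. A smaller loss persists, for all $d\ge3$, when the target is independent of the inputs: for each $\nu<(d+2)/2$ there is a non-Gaussian isotropic field with the same covariance as the Gaussian target and a strictly worse exponent than the predicted one. The cause is a tall spike between training points, which the network builds because doing so lowers its norm. The prediction for Gaussian targets is not contradicted.
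\end{abstract}

\section{Introduction}

A wide network can fit its training set in many ways, and the training regime decides which one is used. In the \emph{lazy regime} the features stay close to their initial values and the predictor is a kernel interpolant \cite{jacot,chizat}. In the \emph{feature regime} with vanishing weight decay, the optimal one-hidden-layer ReLU network is an interpolant whose weights have the least $L^1$ norm \cite{neyshabur,bach}. This criterion favours representations with few active neurons.

Petrini et al.\ \cite{petrini} compared the two regimes on isotropic Gaussian targets on $\Sph$. Write the mean squared error as $n^{-\beta}$, and let $\nu$ be the smoothness of the target. Their asymptotic arguments and experiments give
\begin{equation}\label{eq:prediction}
\beta^{\FEAT}=\beta^{\LAZY}=\frac{2\nu}{d-1}\qquad\text{for }\nu\le\frac{d+2}{2},
\end{equation}
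while for smoother targets $\beta^{\FEAT}$ stays at $(d+2)/(d-1)$ and lazy training wins. In this picture, sparsity does not affect the exponent on rough targets.

Only the smoothness of the target appears in \eqref{eq:prediction}. One may therefore hope to strengthen it to a statement about all functions of that smoothness, as is customary for kernel interpolation, or at least about all random fields with the same spectrum. For a linear method the second extension is automatic. We show that both extensions fail in the feature regime, and we compute exactly by how much the first one fails.

\subsection{Our contribution}

Our argument has three steps: \emph{(i)} a spike placed between the training points does not change the fit; \emph{(ii)} for some targets, adding the spike cancels many neurons and lowers the $L^1$ norm; \emph{(iii)} the spike can be polynomially larger than the target. Throughout, $d$ is fixed, the inputs are independent and uniform, and the labels carry no noise.

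\begin{itemize}
\item For $d\ge4$ and $0<\nu\le(d+2)/2$, we determine the worst-case learning curve on the unit ball of even $C^\nu$ functions, the worst target being allowed to depend on the inputs (Theorem~\ref{thm:main}). The exponent is $2\nu/(d-1)$ for lazy training and $(2\nu-1)/(d-1)$ for feature learning. For feature learning we obtain matching exponents in all $L^p$, $2\le p\le\infty$.

\item For $d\ge3$ we construct bad targets that do not depend on the inputs (Theorem~\ref{thm:fixed}). For every $\nu<(d+2)/2$, an isotropic non-Gaussian field with exactly the spectrum of \cite{petrini} violates \eqref{eq:prediction}. For $\nu\le(d+1)/2$ a single $C^\nu$ function does so along a sequence of sample sizes. We do not prove that the exponents of these examples are the worst possible.

\item All bounds hold for every minimizer, and for every interpolant whose norm is within a small constant fraction of the minimum. The uniqueness assumption made in \cite{petrini} is not needed.
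\end{itemize}

\subsection{Related Work}

The closest result we know is that of Li, Shi and Zhou \cite{li}. They find the worst-case $L^2$ error of minimum-norm interpolation over a weighted variation space on the ball, in terms of the fill distance and under a boundary separation condition. Their lower bound uses targets that vanish at all the nodes, so it applies to every method that uses those nodes. Our lower bound concerns classes that kernels learn polynomially faster from the same data, and its proof has to describe what the minimizer does. It also differs from the saturation bounds of Mao and Xu \cite{maoxu}, which limit approximation by prescribed neurons on the sphere when the smoothness exceeds $(d+2)/2$.

With label noise, norm-controlled shallow networks are nearly minimax optimal on variation spaces \cite{parhi} and on H\"older classes of low smoothness \cite{yangzhou}. Interpolating the noise can be harmful. Joshi, Vardi and Srebro \cite{joshi} show that univariate minimum-norm networks form spikes, and lower bounds for $\ell^1$ interpolation in linear models are given in \cite{chatterji,barzilai}. Without noise, univariate minimum-norm networks generalize on Lipschitz targets \cite{hanin}. Ardeshir, Hsu and Sanford \cite{ardeshir} show that the same bias has a suboptimal dependence on the dimension when learning parities. We are not aware of earlier work that determines its noiseless exponent on H\"older classes in several dimensions.

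We borrow several ideas. The cost of a narrow bump was computed through the Radon transform by Ongie et al.\ \cite{ongie}. Approximate dual certificates come from compressed sensing \cite{gross,poon}. Our upper bounds use the replacement of a rough target by a smoother interpolant \cite{nsww}, the doubling argument of Schaback \cite{schaback}, and the fast rates of Srebro, Sridharan and Tewari \cite{sst}. The new ingredient is the construction behind Proposition~1.

\section{Problem and notation}

\paragraph{Task}
Let $d\ge3$. The inputs $X=\{x_1,\dots,x_n\}$ are independent with law $\tau$, the uniform probability measure on $\Sph$, and the labels are $f^*(x_i)$. The norms $\|\cdot\|_p$ refer to $\tau$. We identify a function $g$ with the measure $g\,d\tau$, write $\ip{u}{\gamma}=\int u\,d\gamma$, and denote total variation by $\|\gamma\|$. A ReLU network without biases has no odd harmonics beyond the linear ones, so we work with
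\[
\mathcal B_\nu=\{f:\ f(-x)=f(x),\ \|f\|_{C^\nu}\le1\}.
\]
Here $C^\nu$ is the usual H\"older space, or the space of $\nu$ times continuously differentiable functions when $\nu$ is an integer. We set
\[
D=d-1,\qquad s=\frac{d+2}{2}=\frac{D+3}{2},
\]
and let $h$ be the power of two with $h\le n^{-1/D}<2h$. This is the typical spacing of the inputs.

\paragraph{The feature regime}
With $\sigma(t)=\max\{t,0\}$, a signed measure $\gamma$ on $\Sph$ defines the network
\[
T\gamma(x)=\int\sigma(\theta\cdot x)\,d\gamma(\theta).
\]
As in \cite{petrini}, a \emph{feature predictor} $f^{\FEAT}$ is any $T\gamma$ for which $\gamma$ attains
\begin{equation}\label{eq:V}
V(f^*)=\min\{\|\gamma\|:\ T\gamma(x_i)=f^*(x_i),\ i=1,\dots,n\}.
\end{equation}
Almost surely the constraints are feasible for all labels (Lemma~\ref{lem:J}). The minimum is then attained, and some minimizer has at most $n$ atoms \cite{boyer}. The quantity $V$ is a norm on label vectors $y\in\mathbb R^n$, and we also write it as $V(y)$.

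\paragraph{The lazy regime}
The predictor $f^{\LAZY}$ is the kernel interpolant of the data. The kernel is either the neural tangent kernel (NTK) or the random feature kernel (RFK) of the same architecture. With $t=x\cdot y$,
\[
K^{\mathrm{NTK}}(t)=\frac{2t(\pi-\arccos t)+\sqrt{1-t^2}}{2\pi},\qquad
K^{\mathrm{RFK}}(t)=\frac{t(\pi-\arccos t)+\sqrt{1-t^2}}{2\pi}.
\]

\section{Worst-case analysis of generalization}

For each regime $\mathrm R$, consider the worst squared error on the given inputs,
\[
\mathcal E_p^{\mathrm R}(n)=\sup_{f^*\in\mathcal B_\nu}\|f^{\mathrm R}-f^*\|_p^2 .
\]
If \eqref{eq:V} has several minimizers, any rule may be used to choose one. We say that the exponent is $\beta$ if, for every $\delta>0$, the inequalities $n^{-\beta-\delta}\le\mathcal E_p^{\mathrm R}(n)\le n^{-\beta+\delta}$ hold with probability tending to one.

\begin{theorem}[Main result]\label{thm:main}
Let $d\ge4$ and $0<\nu\le(d+2)/2$. The exponents in $L^2$ are
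\[
\beta_2^{\LAZY}=\frac{2\nu}{d-1}\quad\text{(NTK and RFK)},\qquad\qquad
\beta_2^{\FEAT}=\frac{2\nu-1}{d-1}.
\]
More generally, for $2\le p\le\infty$,
\[
\beta_p^{\FEAT}=\frac{2\nu-d}{d-1}+\frac2p .
\]
The lazy exponent and the upper bound on $\mathcal E_p^{\FEAT}$ also hold for $d=3$. For $d\ge4$, the lower bound on $\mathcal E_p^{\FEAT}$ holds for every $\nu>0$.
\end{theorem}

Thus, for $d\ge4$, lazy training has the better worst case throughout the range in which \eqref{eq:prediction} makes the regimes equal. The worst-case error of feature learning diverges in $L^2$ if $\nu<1/2$. In the uniform norm it diverges if $\nu<d/2$ and tends to zero if $\nu>d/2$. The last sentence of the theorem also shows that the saturated exponent $(d+2)/(d-1)$ cannot hold over $\mathcal B_\nu$ unless $\nu\ge(d+3)/2$.

\paragraph{Strategy}
The upper bound follows from an estimate of $V(f^*)$ and a bound on networks that vanish on $X$. For the lower bound, targets that vanish on $X$ are of no use, since they produce the same error in both regimes. We need labels that force the minimizer to be much larger than the target. They come from the following statement, which is made precise and proved in Appendix~\ref{app:prop}.

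\begin{propinformal}
Ignore arbitrarily small powers of $n$. There is a function $f_0$, independent of $X$ and of $L^2$ norm at most $h^s$, whose feature predictors all have a spike of height and width $h$. The spike has $L^2$ norm $h^{s-1/2}$. It persists under every change of the labels that is small in the norm $V$.
\end{propinformal}

\paragraph{Origin of the spike (sketch)}
A spike of height and width $h$ at $\pm x_0$ is produced by the neurons whose kinks pass through it. Their density $b(\theta)$ has size $1/h$ on the band $|\theta\cdot x_0|\lesssim h$, so $\|b\|_1\asymp1$. Now thin out these neurons: multiply $b$ by a random function $\eta\ge0$ of mean one, supported on islands of size $1/\Lambda\ll h$. Then
\[
T(b\eta)=\underbrace{Tb}_{\text{spike}}+\underbrace{T\big(b(\eta-1)\big)}_{\text{target}} .
\]
The operator $T$ smooths by $s$ derivatives, so the second term has $L^2$ norm about $\Lambda^{-s}h^{-1/2}$ once a low-frequency part of negligible cost is removed. If the spike avoids $X$, the densities $b(\eta-1)$ and $b\eta$ give the same labels. The first represents the target, but it needs neurons between the islands. The second does not, and it is cheaper. We show that it is nearly optimal as long as the target is larger than $h^s$. At this threshold the spike exceeds the target by the factor $h^{-1/2}$, which is the lost half derivative.

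\paragraph{Interpretation in terms of aliasing}
The threshold corresponds to the frequency $\Lambda=h^{-(d+3)/(d+2)}$, well above $1/h$. On the well-separated training points, $f_0$ agrees with a function of the same amplitude that varies on the scale $h$. This smoother function is the target used for Theorem~\ref{thm:main}. Its labels look like those of a sparse network with a spike, and \eqref{eq:V} selects such a network.

\section{Overfitting on targets chosen before the data}

Taking $f_0$ itself as a building block removes the dependence on the inputs, at the price of its higher frequency. Put
\[
\nu'=\frac{d+3}{d+2}\,\nu,\qquad \beta_p'=\frac{2\nu'-d}{d-1}+\frac2p .
\]
Then $\beta_2'=(2\nu'-1)/(d-1)$, which is smaller than $2\nu/(d-1)$ exactly when $\nu<(d+2)/2$. Let $Y_{k,\ell}$, $1\le\ell\le N_k$, be real orthonormal spherical harmonics of degree $k$.

\begin{theorem}\label{thm:fixed}
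Let $d\ge3$, $\nu>0$ and $\delta>0$.
\begin{enumerate}
\item[(a)] If $\nu\le(d+1)/2$, there are a function $f^*\in\mathcal B_\nu$ and a sequence $n_j\to\infty$, both deterministic, with the following property. Almost surely, for all large $j$, every feature predictor trained on $n_j$ points satisfies
\[
\|f^{\FEAT}-f^*\|_p^2\ge n_j^{-\beta'_p-\delta}\qquad(2\le p\le\infty).
\]
\item[(b)] Let $c_k\asymp(1+k)^{-2\nu-(d-1)}$ for even $k$, let $c_1\ge0$, and let $c_k=0$ for odd $k\ge3$. There is a centred isotropic random field $f^*$ with continuous paths, independent of $X$, whose coefficients $\ip{f^*}{Y_{k,\ell}}$ are uncorrelated with variances $c_k$, and for which
\[
\E\|f^{\FEAT}-f^*\|_2^2\ge n^{-\beta_2'-\delta}\qquad\text{for all large }n.
\]
\end{enumerate}
\end{theorem}

By (a), for each $\nu<\frac{d+2}{2(d+3)}$ there is one $C^\nu$ target whose test error tends to infinity along a subsequence, although the labels are exact. The field in (b) is a mixture over scales. The lazy predictor is linear in the labels, so its mean error on this field equals its mean error on the Gaussian field of \cite{petrini}, for every $n$. Any proof of \eqref{eq:prediction} in the feature regime with $\nu<(d+2)/2$ must therefore use more than isotropy and the covariance.

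\section{Conclusion}

For $d\ge4$ and $\nu\le(d+2)/2$, the exponent \eqref{eq:prediction} extends to a uniform guarantee on $\mathcal B_\nu$ for lazy training. For feature learning it does so only after $\nu$ is replaced by $\nu-1/2$. The mechanism differs from the one described in \cite{petrini}. There the error comes from roughness of the predictor all over the sphere. Here a region of measure about $1/n$ accounts for the exponent.

Two gaps remain. The sharp lower bound is not proved for $d=3$, where close pairs of inputs are too frequent for our aliasing step. For targets independent of the inputs, we prove a loss of $\frac12-\frac{\nu}{d+2}$ derivatives, while our upper bound allows $\frac12$. Finally, our results concern exact and approximate solutions of \eqref{eq:V}. They do not cover a tuned positive weight decay or unregularized gradient descent.

\appendix

\section{Background on spherical harmonics}

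\paragraph{Conventions}
The symbol $\lesssim$ hides constants independent of $n$, and $\lessapprox$ also hides a fixed power of $\log n$. ``With high probability'' means with probability $1-o(1)$. We write $\angle(x,y)$ for geodesic distance and $\dist(x,y)=\min\{\angle(x,y),\angle(x,-y)\}$. We fix a pole $x_0$ and put
\[
\omega(x)=\big(h+\dist(x,x_0)\big)^{-1/2}.
\]
The Sobolev norms are $\|f\|_{H^t}^2=\sum_{k,\ell}(1+k)^{2t}\ip{f}{Y_{k,\ell}}^2$. Recall that $\sum_\ell Y_{k,\ell}(x)^2=N_k\asymp(1+k)^{D-1}$.

\paragraph{Known results}
We use the following facts.
\begin{enumerate}
\item[(F1)] \cite[App.~D]{bach}, \cite[Sec.~2.1]{maoxu}. The operator $T$ multiplies harmonics of degree $k$ by a number $\varphi_k$. One has $\varphi_0>0$, $\varphi_k=0$ for odd $k\ge3$, and
\[
|\varphi_k|=C_d\,\frac{\Gamma((k-1)/2)}{\Gamma((k+d+1)/2)}\asymp k^{-s}\qquad\text{for even }k\ge2 .
\]
Hence an even $F\in H^s$ has a unique even preimage $T^{-1}F\in L^2$, and $\|T^{-1}F\|_1\lesssim\|F\|_{H^s}$.

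\item[(F2)] \cite[Sec.~2.6]{daixu}. Let $m$ be smooth on $[0,\infty)$, constant on $[0,1/2]$ and zero on $[2,\infty)$. For $k\ge1$, the operator that multiplies degree $j$ by $m(j/k)$ has a kernel bounded by $C_Nk^D(1+k\angle(x,y))^{-N}$, for every $N$. The constant depends on $d$, $N$ and bounds for finitely many derivatives of $m$.

\item[(F3)] Jackson and Bernstein inequalities \cite{ragozin}. If $f\in C^\nu$, then for each $k\ge1$ some polynomial $P_k$ of degree at most $k$ satisfies $\|f-P_k\|_\infty\lesssim k^{-\nu}\|f\|_{C^\nu}$. Every polynomial $P$ of degree at most $k$ satisfies $\|P\|_{C^\nu}\lesssim k^\nu\|P\|_\infty$.

\item[(F4)] \cite{bach,bietti}. The reproducing kernel Hilbert space (RKHS) of each lazy kernel consists of the functions in $H^t$ whose odd part is linear, with an equivalent norm. Here $t=d/2$ for the NTK and $t=s$ for the RFK.

\item[(F5)] \cite{nsww}, or \cite{arcangeli} in charts. Let $t>D/2$. If $F\in H^t$ vanishes on a set that meets every closed cap of radius $\bar h$, and $\bar h$ is small enough, then $\|F\|_2\lesssim\bar h^{\,t}\|F\|_{H^t}$.
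\end{enumerate}

\paragraph{Filtered neurons}
Fix a smooth nonincreasing $\xi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and put $m(t)=\xi(t)-\xi(2t)$. Let $L_k$ multiply degree $j$ by $\xi(j/k)$. Let $\Pi_k$ multiply even degrees $j$ by $m(j/k)$ and annihilate odd degrees. On even functions, $\Pi_k=L_k-L_{k/2}$.

\begin{lemma}\label{lem:kernel}
For $k\ge4$ and every $N$, the kernels $K_k^\pm$ of $T^{\pm1}\Pi_k$ satisfy
\[
|K_k^\pm(x,\theta)|\lesssim k^{\mp s+s-1}(1+k|x\cdot\theta|)^{-N}.
\]
\end{lemma}

\begin{proof}
Let $K$ be the kernel of the multiplier $m(j/k)$ acting on all degrees. It annihilates linear functions, and $T$ annihilates the other odd degrees. So $K_k^+(x,\theta)=\int K(\theta,y)\sigma(x\cdot y)\,d\tau(y)$. If $x\cdot\theta\ge0$, subtract $x\cdot y$ from $\sigma(x\cdot y)$, which leaves the integral unchanged; otherwise subtract nothing. In both cases the resulting function of $y$ is at most $\angle(y,\theta)\one\{\angle(y,\theta)\ge|x\cdot\theta|\}$ in absolute value. Integration against (F2) gives $k^{-1}(1+k|x\cdot\theta|)^{-N}$.

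For $K_k^-$, write $T^{-1}=T\,T^{-2}$ and repeat the argument with $m(t)\,k^{-2s}|\varphi_{kt}|^{-2}$ in place of $m(t)$. Here $|\varphi|$ is extended to real arguments by the formula in (F1). By Stirling's expansion, each derivative of this multiplier is bounded uniformly in $k$. Restoring the factor $k^{2s}$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:slab}
For $k\ge1$,
\[
\int(1+|\theta\cdot x_0|/h)^{-4}(1+k|\theta\cdot x|)^{-4}\,d\tau(\theta)\lesssim\frac hk\,\omega(x)^2 .
\]
\end{lemma}

\begin{proof}
Let $\alpha=\dist(x,x_0)$. We claim that $\tau\{|\theta\cdot x|\le a,\ |\theta\cdot x_0|\le a'\}\lesssim aa'/(a'+\alpha)$ for all $a,a'>0$. Suppose first that $a+a'\le\alpha/10$. The projection of $\theta$ on the plane spanned by $x$ and $x_0$ then lies in a parallelogram of area $4aa'/\sin\alpha$. This parallelogram is contained in the disc of radius $1/2$, where the projection has bounded density. In the remaining case $a'+\alpha\lesssim\max\{a,a'\}$, and the measure is $O(\min\{a,a'\})$. This proves the claim. Apply it with $a=2^i/k$ and $a'=2^jh$, and sum over $i,j\ge0$ with weights $2^{-4i-4j}$.
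\end{proof}

\section{Interpolation at random points}

\subsection{The cost of fitting arbitrary labels}

Let $a_i\le\rho_i$ be the distances, in the sense of $\dist$, from $x_i$ to its nearest and second nearest neighbours in $X$, both truncated above at $h$. Put $W_i=(h/a_i)^2(h/\rho_i)$.

\begin{lemma}\label{lem:J}
Almost surely there is a linear map $J$ from $\mathbb R^n$ to smooth even functions such that $Jy(x_i)=y_i$ for all $i$ and
\begin{equation}\label{eq:J}
\|Jy\|_2^2+h^{2s}\|Jy\|_{H^s}^2+h^{2s}V(y)^2\lesssim\frac1n\sum_iW_iy_i^2 .
\end{equation}
If $0<t\le1$ and $y_i=0$ whenever $a_i<th$, then for each fixed $\mu\ge0$
\begin{equation}\label{eq:Jholder}
\|Jy\|_{C^\mu}\lesssim t^{-1}(th)^{-\mu}\max_i|y_i| .
\end{equation}
Moreover, there is an event $\Omega$ of probability $1-o(1)$ such that
\begin{equation}\label{eq:W}
\E[W_i\one_\Omega\mid x_i]\lesssim\log n,\qquad\text{and, if }d\ge4,\qquad \E[W_i\one\{a_i<th\}]\lesssim t .
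\end{equation}
\end{lemma}

\begin{proof}
If $a_i<h$, let $x'$ be the nearest neighbour of $x_i$, with the sign that makes it close to $x_i$, and put $l_i(x)=(x-x')\cdot(x_i-x')/|x_i-x'|^2$. Otherwise put $l_i=1$. Define $\chi_i(x)=\xi(5\angle(x,x_i)/\rho_i)\,l_i(x)$ on the hemisphere centred at $x_i$, and extend it evenly. Then $\chi_i$ equals $1$ at $x_i$ and $0$ at the other inputs. For integers $j\ge0$ we have $\|\chi_i\|_{C^j}\lesssim(\rho_i/a_i)\rho_i^{-j}$. Set $Jy=\sum_iy_i\chi_i$.

No point lies in three of the supports. Indeed, if $\rho_i$ were the largest of the three radii, two other inputs would be at distance less than $\rho_i$ from $x_i$. This gives \eqref{eq:Jholder} for integer $\mu$, and the interpolation inequality for H\"older norms gives the other values. It also gives, for integer $j$,
\[
\|Jy\|_{H^j}^2\lesssim\sum_iy_i^2\,a_i^{-2}\rho_i^{D+2-2j}.
\]
Interpolating the map $J$ between the weighted $\ell^2$ spaces for $j=0$ and $j=2s$ extends this bound to $j=s$, where the power of $\rho_i$ is $-1$. Now \eqref{eq:J} follows from $\rho_i\le h$, $h^D\asymp1/n$ and (F1).

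Given $x_i$, the variables $t_j=\dist(x_i,x_j)/h$, $j\ne i$, are independent, with density $O(u^{D-1}/n)$ at $u\in(0,1)$. For $t\le1$,
\[
W_i\one\{a_i<th\}\le\sum_{j\ne i}t_j^{-2}\one\{t_j<t\}\Big(1+\sum_{k\ne i,j}t_k^{-1}\one\{t_k<1\}\Big).
\]
The bracket has bounded expectation. If $D\ge3$, the right side therefore has expectation $\lesssim\int_0^tu^{D-3}du\lesssim t$. Let $\Omega$ be the event that all pairwise distances exceed $hn^{-2}$. A union bound shows that it has probability $1-o(1)$. On $\Omega$ we may restrict the outer sum to $t_j>n^{-2}$. Taking $t=1$ gives $\int_{n^{-2}}^1u^{D-3}du\lesssim\log n$ for every $D\ge2$. Finally, $W_i=1$ when $a_i=h$.
\end{proof}

By Markov's inequality, $n^{-1}\sum_iW_i\le\log^2n$ with high probability. On that event,
\begin{equation}\label{eq:Jsup}
\|Jy\|_2+h^s\|Jy\|_{H^s}+h^sV(y)\lessapprox\max_i|y_i|\qquad\text{for all }y\in\mathbb R^n .
\end{equation}

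\subsection{Networks that vanish on the training set}

Let $\bar h=Ch(\log n)^{1/D}$ with $C$ large. A union bound over a net shows that, with high probability, the first $\lfloor n/2\rfloor$ inputs meet every closed cap of radius $\bar h$.

\begin{lemma}\label{lem:null}
Let $A$ be a deterministic function with $|A|\le\omega$. With high probability, uniformly in the choice of $A$, every measure $\gamma$ with $T\gamma=0$ on $X$ satisfies
\[
\|T\gamma\|_2\lessapprox h^{s-1/2}\|\gamma\|,\qquad\qquad|\ip{A}{T\gamma}|\lessapprox h^s\|\gamma\| .
\]
\end{lemma}

\begin{proof}
Condition on the first half $X'$ of the sample, and assume that it meets every cap of radius $\bar h$. Each $x\in\Sph$ lies in the convex cone generated by the points $z\in X'$ with $\angle(x,z)\le3\bar h$. Otherwise some unit vector $v$ would satisfy $v\cdot x>0\ge v\cdot z$ for all these $z$. Move $x$ towards $v$ by the angle $\min\{2\bar h,\angle(x,v)\}$. The cap of radius $\bar h$ around the new point lies in $\{y:v\cdot y>0\}$ and within $3\bar h$ of $x$. It contains a point of $X'$, a contradiction.

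Thus $x=\sum_zc_z(x)z$, with measurable coefficients $c_z\ge0$ supported on these points. The scalar product with $x$ shows that $\sum_zc_z\le2$. Define
\[
\psi_\theta(x)=\sigma(\theta\cdot x)-\sum_zc_z(x)\,\sigma(\theta\cdot z).
\]
This function is $3$-Lipschitz in $\theta$. If $|\theta\cdot x|>3\bar h$, all the scalar products have the same sign and $\psi_\theta(x)=0$. Hence
\begin{equation}\label{eq:psi}
|\psi_\theta(x)|\le12\bar h\,\one\{|\theta\cdot x|\le3\bar h\}.
\end{equation}
If $T\gamma$ vanishes on $X'$, then $T\gamma=\int\psi_\theta\,d\gamma(\theta)$.

For the first bound we apply \cite[Thm.~1]{sst}, with the squared loss, to the remaining $n'\asymp n$ inputs. Let a class of functions bounded by $1$ have worst-case Rademacher complexity $\mathcal R$ on $n'$ points. That theorem says that, with probability at least $1-1/n'$, every member $F$ that vanishes on the sample satisfies $\|F\|_2^2\lesssim\mathcal R^2\log^3n'+(\log n')/n'$. Take the class $\{(12\bar h)^{-1}\int\psi_\theta\,d\gamma:\|\gamma\|\le1\}$. Its complexity equals that of $\{\pm\psi_\theta/(12\bar h)\}$. A net in $\theta$ of mesh $n^{-2}$ and the bound for finite classes give $\mathcal R\lesssim\sqrt{(\log n)/n}$. Therefore $\|T\gamma\|_2\lessapprox hn^{-1/2}\|\gamma\|\asymp h^{s-1/2}\|\gamma\|$.

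For the second bound, let $\tau'$ be the empirical measure of the remaining inputs. Since $T\gamma$ vanishes on them too,
\[
|\ip{A}{T\gamma}|=\Big|\int A\,T\gamma\,d(\tau-\tau')\Big|\le\|\gamma\|\sup_\theta\Big|\int A\psi_\theta\,d(\tau-\tau')\Big| .
\]
The band in \eqref{eq:psi} meets $\{\dist(x,x_0)\le t\}$ in a set of measure $\lesssim\bar ht^{D-1}\lesssim\bar ht$. Summation over dyadic $t$ between $h$ and $2$ shows that the integral of $\omega^2$ over the band is $\lessapprox h$. So $\|A\psi_\theta\|_2^2\lessapprox h^3$, and also $\|A\psi_\theta\|_\infty\lessapprox h^{1/2}$. Bernstein's inequality and a union bound over a net in $\theta$ of polynomial size show that, with high probability, the supremum is
\[
\lessapprox\sqrt{h^3/n}+h^{1/2}/n\asymp h^s+h^{D+1/2}\lesssim h^s .
\]
The last step uses $D\ge2$.
\end{proof}

\section{Proof of Proposition 1}\label{app:prop}

Put $\kappa=4d+4$ and fix a small $\varepsilon>0$. Choose powers of two $M$ and $\Lambda$, depending on $n$ only through $h$, and a radius $r$ with
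\begin{equation}\label{eq:param}
M\asymp h^{-\varepsilon},\qquad r=h/M,\qquad\Lambda^s\asymp M^{-\kappa}h^{-s-1/2}.
\end{equation}
We take $\varepsilon$ small enough that $\Lambda\ge M^6/h$ for large $n$. Exponents written $O(1)$ depend only on $d$ and $\nu$, never on $\varepsilon$. Every fixed power of $\log n$ is $o(M)$.

Let $Z=\Pi_{1/r}\delta_{x_0}$, where $\delta_{x_0}$ is the point mass. This is an even polynomial with degrees in $(1/(2r),2/r)$. By (F2) and Parseval's identity,
\begin{equation}\label{eq:Z}
|Z(x)|\lesssim r^{-D}\big(1+\dist(x,x_0)/r\big)^{-N},\qquad\|Z\|_2^2\asymp r^{-D},\qquad\|Z\|_{p'}\lesssim r^{-D/p},
\end{equation}
for every $N$, where $1\le p\le\infty$ and $1/p+1/p'=1$.

\begin{propformal}
Let $d\ge3$. There is a constant $c_*>0$, depending only on $d$, with the following property. For small $\varepsilon$ and all small $h$, there is a deterministic even polynomial $f_0$, with degrees in $(\Lambda/M^4,2M^4\Lambda)$, such that
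\begin{equation}\label{eq:f0}
|f_0|\lesssim M^{2\kappa}h^s\omega,\qquad\qquad\frac1{N_k}\sum_\ell\ip{f_0}{Y_{k,\ell}}^2\le M^{O(1)}h^{2s}\Lambda^{-D}\quad\text{for all }k.
\end{equation}
With high probability, the following holds for all continuous $f$ that satisfy
\begin{equation}\label{eq:hyp}
V(f-f_0)\le c_*,\qquad|\ip Zf|\le c_*r .
\end{equation}
If $T\gamma=f$ on $X$ and $\|\gamma\|\le(1+c_*)V(f)$, then $\|T\gamma-f\|_p\gtrsim r^{1+D/p}$ for $1\le p\le\infty$.
\end{propformal}

\begin{proof}
\textbf{Step 1: the spike.}
Define
\[
b=r^{d}\,T^{-1}Z,\qquad w=c\,r^{-1}TZ .
\]
Lemma~\ref{lem:kernel} with $k=1/r$, together with $2s-1=d+1$, gives
\begin{equation}\label{eq:bw}
r|b(\theta)|+|w(\theta)|\lesssim(1+|\theta\cdot x_0|/r)^{-2}.
\end{equation}
Choose $c=c(d)>0$ so that $|w|\le1$. Then $\|b\|_1\lesssim1$ and $\|b\|_2^2\lesssim1/r$. Since $T$ is symmetric,
\begin{equation}\label{eq:wb}
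\ip wb=c\,r^D\|Z\|_2^2\ge c'>0 .
\end{equation}
All these constants depend only on $d$. Let $z$ be the function $Mrb$ clipped to $[-1,1]$. It is a Lipschitz substitute for the sign of $b$. We have $0\le|b|-zb\le\min\{|b|,(Mr)^{-1}\}$, so \eqref{eq:bw} gives
\begin{equation}\label{eq:sign}
\int(|b|-zb)\,d\tau\lesssim M^{-1/2}.
\end{equation}

The spike $Tb=r^dZ$ is almost invisible on $X$. With probability $1-O(M^{-D/2})$, every input satisfies $\dist(x_i,x_0)\ge h/\sqrt M=r\sqrt M$. Taking $N$ large in \eqref{eq:Z} then gives $|Tb(x_i)|\le h^{s+1}$ for all $i$. By \eqref{eq:Jsup}, with high probability,
\begin{equation}\label{eq:invisible}
V(Tb)=o(1).
\end{equation}

\textbf{Step 2: the islands and the certificate.}
Let $\mathcal P$ be a Poisson process with intensity measure $c''\Lambda^D\tau$. Put $\zeta(\theta)=\Lambda\dist(\theta,\mathcal P)$ and
\[
\eta=\frac{(1-\zeta)_+}{\E(1-\zeta)_+},\qquad S=\min\{1,(2-\zeta)_+\},\qquad\mu=\E S .
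\]
The expectations do not depend on $\theta$. Choose $c''=c''(d)>0$ so that $\mu\le1/4$. Since $\E(1-\zeta)_+\gtrsim1$, the functions $\eta$ and $S$ are even, bounded by a constant depending on $d$, and $O(\Lambda)$-Lipschitz. Moreover $S=1$ wherever $\eta>0$. Set
\[
v_1=rb,\qquad q_1=\eta-1,\qquad\qquad v_2=\frac{z+w/2}{1-\mu},\qquad q_2=S-\mu,
\]
and define the certificate
\begin{equation}\label{eq:U}
U=v_2q_2-w/2 .
\end{equation}
Where $S=1$ we have $U=z$. Where $S=0$ we have $|U|\le\frac{3\mu}{2(1-\mu)}+\frac12\le1$. As $U$ is affine in $S$, it is bounded by $1$ everywhere. With \eqref{eq:sign} we obtain
\begin{equation}\label{eq:cert}
\|U\|_\infty\le1,\qquad\ip U{b\eta}=\int zb\eta\,d\tau=\|b\eta\|_1-o(1).
\end{equation}

\textbf{Step 3: estimates for the oscillating parts.}
Let $Q=L_{M^4\Lambda}-L_{\Lambda/M^4}$, and let $(v,q)$ be either $(v_1,q_1)$ or $(v_2,q_2)$. We claim that, with high probability over $\mathcal P$,
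\begin{gather}
\|vq-Q(vq)\|_\infty\lessapprox M^{-4},\qquad\|vq-Q(vq)\|_1\lessapprox hM^{-2},\label{eq:filter}\\
|T^{\pm1}Q(vq)|\le M^{\kappa-1}\Lambda^{\mp s}h^{1/2}\omega .\label{eq:spread}
\end{gather}
The function $v$ is deterministic and even. By (F3) its Lipschitz constant is $O(M/r)=O(\Lambda)$. By \eqref{eq:bw} and the definition of $z$,
\[
|v(\theta)|\lesssim E(\theta):=(1+|\theta\cdot x_0|/h)^{-2}.
\]

We start with a concentration bound. For every deterministic $F\in L^2$ and $t>0$,
\begin{equation}\label{eq:conc}
\mathbb P\big(|\ip Fq|>t\Lambda^{-D/2}\|F\|_2\big)\le2e^{-t^2/C}.
\end{equation}
To see this, partition the sphere into the Voronoi cells, for $\dist$, of a maximal $\Lambda^{-1}$-separated set. The restrictions of $\mathcal P$ to the cells are independent. Changing one of them alters $q$ only in the ball $\Delta$ of radius $3/\Lambda$ around the centre of the cell. By Cauchy--Schwarz it alters $\ip Fq$ by $O(\Lambda^{-D/2}\|F\one_\Delta\|_2)$. These balls have bounded overlap and $\E q=0$, so McDiarmid's inequality gives \eqref{eq:conc}.

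Below we apply \eqref{eq:conc}, with $t$ a large multiple of $\sqrt{\log n}$, at all points of a net of polynomial size. The functions involved have Lipschitz constants polynomial in $n$, so the resulting bounds extend to the whole sphere.

Since $vq$ is $O(\Lambda)$-Lipschitz, (F2) gives $\|vq-L_{M^4\Lambda}(vq)\|_\infty\lesssim M^{-4}$. The kernel of $L_{\Lambda/M^4}$ has $L^2$ norm $O((\Lambda/M^4)^{D/2})$ in each variable. So \eqref{eq:conc} gives $\|L_{\Lambda/M^4}(vq)\|_\infty\lessapprox M^{-2D}\le M^{-4}$. This proves the first part of \eqref{eq:filter}.

Next, $E(y)\le E(\theta)(1+\angle(y,\theta)/h)^2$, and both frequencies in the definition of $Q$ exceed $1/h$. Hence $|Q(vq)|\lesssim E$ by (F2). The second part of \eqref{eq:filter} now follows from $\int\min\{M^{-4},E\}\,d\tau\lesssim hM^{-2}$.

Finally, $Q(vq)=\sum_k\Pi_k(vq)$, where $k$ runs over the powers of two in $(\Lambda/M^4,M^4\Lambda]$. Apply \eqref{eq:conc} to $F=vK_k^\pm(x,\cdot)$. Lemmas~\ref{lem:kernel} and~\ref{lem:slab} give
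\[
|T^{\pm1}\Pi_k(vq)(x)|\lessapprox\Lambda^{-D/2}k^{\mp s+s-1}(h/k)^{1/2}\omega(x)=(k/\Lambda)^{D/2\mp s}\Lambda^{\mp s}h^{1/2}\omega(x).
\]
The first factor on the right is at most $M^{2D+4s}=M^{\kappa-2}$. Summation over $k$ proves \eqref{eq:spread}.

\textbf{Step 4: the target.}
Put
\[
g_0=b(\eta-1)=v_1q_1/r,\qquad g=Qg_0,\qquad f_0=Tg .
\]
By \eqref{eq:conc}, with high probability we also have $\ip{g_0}{Y_{k,\ell}}^2\lessapprox\Lambda^{-D}\|bY_{k,\ell}\|_2^2$ for all $k\le2M^4\Lambda$ and all $\ell$. Fix one realization of $\mathcal P$ for which this bound, \eqref{eq:filter} and \eqref{eq:spread} hold. From now on only $X$ is random.

The first bound in \eqref{eq:f0} follows from \eqref{eq:spread} and \eqref{eq:param}. For the second, the multiplier of $Q$ lies in $[0,1]$, so for the degrees present in $f_0$,
\[
\frac1{N_k}\sum_\ell\ip{f_0}{Y_{k,\ell}}^2\lessapprox\varphi_k^2\Lambda^{-D}\|b\|_2^2\le M^{O(1)}\Lambda^{-2s-D}h^{-1}\le M^{O(1)}h^{2s}\Lambda^{-D}.
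\]
By \eqref{eq:filter}, $\|g_0-g\|_1\lessapprox1/M$. Also $\ip wg=0$, because $w$ has degree less than $2/r\le\Lambda/M^4$. Since $b\eta=b+g+(g_0-g)$, \eqref{eq:wb} and \eqref{eq:invisible} give
\begin{equation}\label{eq:comp}
\ip w{b\eta}\ge c'-o(1),\qquad V\big(T(b\eta)-f_0\big)=o(1).
\end{equation}

Now let $A=T^{-1}Q(v_2q_2)$. By \eqref{eq:spread} and \eqref{eq:param}, $|A|\lesssim M^{-1}h^{-s}\omega$. For every measure $\vartheta$ we have $\ip{Q(v_2q_2)}\vartheta=\ip A{T\vartheta}$. Lemma~\ref{lem:null} and \eqref{eq:filter} therefore show that, with high probability,
\begin{equation}\label{eq:seen}
|\ip{v_2q_2}{\vartheta}|\lessapprox M^{-1}\|\vartheta\|\qquad\text{whenever }T\vartheta=0\text{ on }X .
\end{equation}

\textbf{Step 5: every near-minimizer contains the spike.}
Work on the event where \eqref{eq:comp} and \eqref{eq:seen} hold, and let $f$ and $\gamma$ be as in the statement, with $c_*\le1$. In this step $C$ denotes constants that depend only on $d$. By \eqref{eq:hyp} and \eqref{eq:comp}, there is a measure $\gamma'$ with $\|\gamma'\|\le c_*+o(1)$ such that $b\eta+\gamma'$ interpolates $f$. Since $\|b\eta\|_1\le C$, it follows that
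\[
\|\gamma\|\le\|b\eta\|_1+Cc_*+o(1).
\]
The measure $\vartheta=b\eta+\gamma'-\gamma$ has bounded norm, and $T\vartheta=0$ on $X$. By \eqref{eq:cert},
\[
\ip U\vartheta\ge\|b\eta\|_1-o(1)-\|\gamma'\|-\|\gamma\|\ge-Cc_*-o(1).
\]
On the other hand, \eqref{eq:U} and \eqref{eq:seen} give $\ip U\vartheta=-\frac12\ip w\vartheta+o(1)$. Hence $\ip w\vartheta\le Cc_*+o(1)$, and
\[
c\,r^{-1}\ip Z{T\gamma}=\ip w\gamma=\ip w{b\eta}+\ip w{\gamma'}-\ip w\vartheta\ge c'-Cc_*-o(1).
\]
If $c_*$ is small enough, then $\ip Z{T\gamma}\ge2c_*r$ for large $n$. By \eqref{eq:hyp}, $\ip Z{T\gamma-f}\ge c_*r$. H\"older's inequality and \eqref{eq:Z} complete the proof.
\end{proof}

\paragraph{A uniformly small version of the target}
The bound \eqref{eq:f0} is larger near $\pm x_0$, so we cut $f_0$ off there. Let $G=M^{8\kappa+4}$ and
\[
f_1(x)=\big(1-(x\cdot x_0)^{2G}\big)f_0(x).
\]
With $\alpha=\dist(x,x_0)$, we have $(1-\cos^{2G}\alpha)\,\omega\le\min\{1,G\alpha^2\}\alpha^{-1/2}\le G^{1/4}$. We also have
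\[
\int(x\cdot x_0)^{4G}\omega^2\,d\tau\lesssim\int_0^{\pi/2}e^{-2G\alpha^2}\alpha^{D-2}\,d\alpha\lesssim G^{-1/2}.
\]
Thus $f_1$ is a deterministic even polynomial of degree at most $M^{O(1)}\Lambda$, and
\begin{equation}\label{eq:f1}
\|f_1\|_\infty\lesssim M^{4\kappa+1}h^s,\qquad\|f_1-f_0\|_2\lesssim h^s/M .
\end{equation}
By \eqref{eq:J} and \eqref{eq:W}, $\E[V(f_1-f_0)^2\one_\Omega]\lesssim M^{-2}\log n$. So, with high probability,
\begin{equation}\label{eq:f1V}
V(f_1-f_0)\le c_*/3 .
\end{equation}

\section{Proof of Theorem \ref{thm:main}}

Note that $n^{-\beta_p^{\FEAT}/2}\asymp h^{\nu-d/2+D/p}$, and that $s-1=d/2$.

\paragraph{Lower bound in the feature regime}
Let $d\ge4$ and $\nu>0$. Put $y_i=f_1(x_i)\one\{a_i\ge h/G\}$ and $f_2=Jy$. On $X$, the functions $f_2$ and $f_1$ differ only at inputs with $a_i<h/G$. By \eqref{eq:J}, \eqref{eq:f1} and the second bound in \eqref{eq:W},
\[
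\E\,V(f_2-f_1)^2\lesssim M^{8\kappa+2}/G=M^{-2}.
\]
This is the only place where $d\ge4$ is used. Together with \eqref{eq:f1V}, it shows that $V(f_2-f_0)\le c_*$ with high probability. By \eqref{eq:Jholder},
\[
\|f_2\|_\infty\le M^{O(1)}h^s,\qquad\|f_2\|_{C^\nu}\le M^{C_1}h^{s-\nu},
\]
for some $C_1=C_1(d,\nu)$. Since $s>1$, the first bound gives $|\ip Z{f_2}|=o(r)$ when $\varepsilon$ is small. So Proposition~1 applies to $f_2$.

The function $f^*=M^{-C_1}h^{\nu-s}f_2$ lies in $\mathcal B_\nu$. Problem \eqref{eq:V} is homogeneous, so every feature predictor of $f^*$ satisfies
\[
\|f^{\FEAT}-f^*\|_p\gtrsim M^{-C_1}h^{\nu-s}r^{1+D/p}\ge M^{-O(1)}h^{\nu-d/2+D/p}.
\]
As $\varepsilon$ can be arbitrarily small, the lower bound follows.

\paragraph{A smoother interpolant}
For the rest of the proof let $d\ge3$ and $0<\nu\le s$. Work on the event where \eqref{eq:Jsup} and the first bound of Lemma~\ref{lem:null} hold and $X$ meets every cap of radius $\bar h$. This event does not depend on the target.

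Given $f^*\in\mathcal B_\nu$, take the polynomials $P_k$ of (F3), which we may assume even. Then $\|P_{2k}-P_k\|_{H^s}\lesssim k^{s-\nu}$, and summation over powers of two gives $\|P_{1/h}\|_{H^s}\lessapprox h^{\nu-s}$. Put $F=P_{1/h}+Jy$ with $y_i=(f^*-P_{1/h})(x_i)$. By \eqref{eq:Jsup},
\begin{equation}\label{eq:F}
F=f^*\text{ on }X,\qquad\|F-f^*\|_2\lessapprox h^\nu,\qquad\|F\|_{H^s}\lessapprox h^{\nu-s}.
\end{equation}

\paragraph{Upper bound in the feature regime}
Let $\gamma$ interpolate $f^*$ with $\|\gamma\|\le2V(f^*)$. By (F1) and \eqref{eq:F}, $\|\gamma\|\le2\|T^{-1}F\|_1\lessapprox h^{\nu-s}$. Lemma~\ref{lem:null}, applied to $\gamma-T^{-1}F$, gives
\[
\|T\gamma-f^*\|_2\le\|T\gamma-F\|_2+\|F-f^*\|_2\lessapprox h^{\nu-1/2}.
\]
The Lipschitz constant of a network is at most the norm of its measure. So $T\gamma-P_{1/h}$ has Lipschitz constant $\lessapprox h^{\nu-s}$, and it is $O(h^\nu)$ on $X$. Every point is within $\bar h$ of $X$, and therefore
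\[
\|T\gamma-f^*\|_\infty\lessapprox h^{\nu-s+1}=h^{\nu-d/2}.
\]
The inequality $\|\cdot\|_p\le\|\cdot\|_2^{2/p}\|\cdot\|_\infty^{1-2/p}$ gives $\|T\gamma-f^*\|_p\lessapprox h^{\nu-d/2+D/p}$.

\paragraph{The lazy regime}
Let $I$ be the kernel interpolation operator and let $t$ be as in (F4), so that $D/2<t\le s\le2t$. The operator $I$ is an orthogonal projection in the RKHS, whose scalar product we denote by $\ip\cdot\cdot_K$. For even $u\in H^t$, (F5) gives
\[
\|u-Iu\|_2\lesssim\bar h^{\,t}\|u-Iu\|_K\lesssim\bar h^{\,t}\|u\|_{H^t}.
\]
If $u\in H^{2t}$, then also $\|u-Iu\|_K^2=\ip{u-Iu}{u}_K\lesssim\|u-Iu\|_2\|u\|_{H^{2t}}$. Combining the two bounds gives $\|u-Iu\|_2\lesssim\bar h^{\,2t}\|u\|_{H^{2t}}$. Interpolation between $H^t$ and $H^{2t}$ yields $\|u-Iu\|_2\lesssim\bar h^{\,s}\|u\|_{H^s}$. Since $f^{\LAZY}=IF$, \eqref{eq:F} gives $\|f^{\LAZY}-f^*\|_2\lessapprox h^\nu$.

For the converse, take $2n$ disjoint pairs of antipodal caps with radius of order $h$. At least $n$ pairs contain no input. On each of these, place an even bump whose height is a small multiple of $h^\nu$. The sum lies in $\mathcal B_\nu$, has $L^2$ norm $\gtrsim h^\nu$, and has lazy predictor zero. \qed

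\section{Proof of Theorem \ref{thm:fixed}}

Put $B=M^{-C_2}h^{-s}\Lambda^{-\nu}$, with $C_2=C_2(d,\nu)$ large. By (F3), \eqref{eq:f1} and \eqref{eq:f0}, for all small $h$,
\begin{equation}\label{eq:B}
\|Bf_1\|_{C^\nu}\le1,\qquad\|Bf_1\|_\infty\le\Lambda^{-\nu},\qquad\frac1{N_k}\sum_\ell\ip{Bf_0}{Y_{k,\ell}}^2\le M^{-1}(1+k)^{-2\nu-D}.
\end{equation}
By \eqref{eq:param}, $B$ equals $h^{\nu'-s}$ up to a factor $M^{\pm O(1)}$. We fix $\varepsilon$ so small that, for all large $n$,
\begin{equation}\label{eq:Berr}
\big(Br^{1+D/p}\big)^2\ge n^{-\beta'_p-\delta/2}\qquad(2\le p\le\infty).
\end{equation}

\paragraph{A single target}
If $\nu\le(d+1)/2$, then $\nu'<s$. After decreasing $\varepsilon$ if necessary, we have $B\to\infty$ as $h\to0$. We choose powers of two $h_1>h_2>\cdots$, mark the objects built at scale $h_j$ with the index $j$, and set
\[
n_j=h_j^{-D},\qquad f^*=\sum_{j\ge1}2^{-j}B_jf_{1,j}.
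\]
By \eqref{eq:B}, $f^*\in\mathcal B_\nu$. For each $j$, write $2^jf^*/B_j=f_{<j}+f_{1,j}+f_{>j}$, where $f_{<j}$ collects the earlier terms and $f_{>j}$ the later ones. Taking each scale small enough in terms of the preceding ones ensures the following.
\begin{itemize}
\item The polynomial $f_{<j}$ has degree at most $1/(2r_j)$, and $\|T^{-1}f_{<j}\|_1\le c_*/3$. This is possible because $B\to\infty$.
\item We have $\|f_{>j}\|_\infty\le h_j^{s+1}$. This is possible by the second bound in \eqref{eq:B}.
\item At sample size $n_j$, the event of Proposition~1, \eqref{eq:Jsup} and \eqref{eq:f1V} hold together with probability at least $1-2^{-j}$. Also $n_j^{\delta/2}\ge j4^j$.
\end{itemize}
By the Borel--Cantelli lemma, these events almost surely occur for all large $j$. For such $j$, \eqref{eq:Jsup} gives $V(f_{>j})\lessapprox h_j$, and hence $V(2^jf^*/B_j-f_{0,j})\le c_*$. Moreover, $\ip{Z_j}{f_{<j}}=0$ and $|\ip{Z_j}{f_{1,j}+f_{>j}}|\le M_j^{O(1)}h_j^s=o(r_j)$. So Proposition~1 applies to $2^jf^*/B_j$. Rescaling and \eqref{eq:Berr} prove (a).

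\paragraph{An isotropic field}
Let $R$ be a uniformly random orthogonal matrix. For $h=2^{-j}$ and $j\ge j_0$, let $F_j=\pm Bf_0\circ R$, with an independent uniform sign. This field is centred and isotropic. By Schur orthogonality, its harmonic coefficients are uncorrelated, with variances
\[
c_k^{(j)}=\frac1{N_k}\sum_\ell\ip{Bf_0}{Y_{k,\ell}}^2 .
\]
These vanish for odd $k$. If $j_0$ is large, \eqref{eq:B} gives $c_k^{(j)}\le c_k$ for all $k$.

Put $\pi_j=1/(4j^2)$ for $j\ge j_0$, and $\pi_0=1-\sum_{j\ge j_0}\pi_j\ge1/2$. With probability $\pi_j$, let $f^*=F_j$. With probability $\pi_0$, let $f^*$ be the centred isotropic Gaussian field with variances
\[
\pi_0^{-1}\Big(c_k-\sum_{j\ge j_0}\pi_jc_k^{(j)}\Big)\in[0,2c_k].
\]
That field has continuous paths because $\nu>0$. The mixture $f^*$ has exactly the required covariance.

Given a large $n$, take the index $j$ with $h=2^{-j}$. The component $F_j$ is chosen with probability $\pi_j\asymp(\log n)^{-2}$. Conditionally on this choice and on $R$, the rotated inputs $Rx_i$ are independent and uniform. Problem \eqref{eq:V} commutes with orthogonal maps and with scalar multiplication. Proposition~1 therefore applies with $f=f_0$, for which $\ip Z{f_0}=0$. By \eqref{eq:Berr}, for any measurable choice of minimizer,
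\[
\E\|f^{\FEAT}-f^*\|_2^2\gtrsim(\log n)^{-2}\,n^{-\beta'_2-\delta/2}.
\]
This proves (b). \qed

\end{document}
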